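# Exact local minimax risks for semi-supervised least squares regression with dependent samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what $l$ unlabelled inputs are worth when they follow $m$ labelled samples in one stationary α-mixing sequence with bounded outputs. For regression over periodic Sobolev balls we find the exact asymptotic local minimax $L^2$ risk, assuming rapid mixing, design densities in a compact set of positive continuous functions, and bounded joint densities for pairs of inputs. It is Pinsker's risk at the noise level $\sigma_\perp^2/m+(\sigma^2-\sigma_\perp^2)/(m+l)$. Here $\sigma^2$ measures the variance of a label given its own input, and $\sigma_\perp^2$ its variance given the whole input sequence. Dependent unlabelled data can therefore reduce the risk by an arbitrarily large factor, even when the marginal distribution is known. Under summable mixing we also find the semi-supervised efficiency bound for smooth functions of means of continuous observables. This covers the regularized least squares solution for any Mercer kernel and fixed regularization parameter. Each bound is attained by a single estimator at every process of the class.

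**Keywords.** semi-supervised learning; least squares regression; strong mixing; local minimax risk; semiparametric efficiency.

**AMS subject classifications.** 68T05; 62G08; 62M10.

## 1. Introduction

This paper asks how much unlabelled data can help in least squares regression when the samples are dependent. Let $X$ be a compact metric space and $Z=X\times[-1,1]$. Let $z_i=(x_i,y_i)$, $i\in\mathbb Z$, be a stationary sequence in $Z$ with unknown law $P$. Write $\rho$ and $\rho_X$ for the distributions of $z_0$ and $x_0$, and $f_\rho(x)=E[y_0|x_0=x]$ for the regression function. The learner observes $z_1,\dots,z_m$ and $x_{m+1},\dots,x_N$, where $N=m+l$.

For a Mercer kernel $K$ with reproducing kernel Hilbert space $\mathcal H_K$ and integral operator $L_K$, Tong and Ng [16] studied the scheme

$$\arg\min_{f\in\mathcal H_K}\Big\{\frac1N\sum_{i=1}^N(y_i'-f(x_i))^2+\lambda\|f\|_K^2\Big\},\qquad y_i'=\frac Nm\,y_i\,1_{\{i\le m\}}.\tag{1.1}$$

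They assumed geometric α-mixing, an effective dimension of order $\lambda^{-\beta}$, and that $f_\rho$ lies in the range of $L_K^r$ with $0<r\le1$. Up to a logarithm they reached the squared error $m^{-2r/(2r+\beta)}$ known from independent sampling [2], using unlabelled inputs only when $r<1/2$. Supervised rates for mixing samples are given in [14, 15].

Two views run through this literature. Dependence is a loss, expressed by an effective number of observations smaller than $m$ [9]. Unlabelled inputs serve to estimate $\rho_X$, so the benchmark is independent sampling with a known marginal.

We show that both views are incomplete. Under dependence the neighbours of $x_0$ carry information about the noise $y_0-f_\rho(x_0)$. Using it requires knowledge of the dynamics of the inputs, and an unlabelled trajectory supplies that knowledge. Let $m/N\to\tau\in[0,1]$.

Our first result (Theorem 3.1) concerns regression functions with $\|f_\rho\|_s\le R$, where $\|\cdot\|_s$ is the Sobolev seminorm of order $s>0$ on the $d$-dimensional torus. We assume that the mixing coefficients decay faster than every power, that the design density $p$ belongs to a compact set of positive continuous functions, and that pairs of inputs have bounded densities. Put

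$$\sigma^2=E\frac{(y_0-f_\rho(x_0))^2}{p(x_0)^2},\qquad \sigma_\perp^2=E\frac{\big(y_0-E[y_0|x_i,\,i\in\mathbb Z]\big)^2}{p(x_0)^2}.\tag{1.2}$$

At every such process, the local minimax squared error in $L^2(dx)$ is

$$C_{s,d}\,(R^2-\|f_\rho\|_s^2)^{\frac d{2s+d}}\Big(\frac{\sigma_\perp^2}m+\frac{\sigma^2-\sigma_\perp^2}{m+l}\Big)^{\frac{2s}{2s+d}}+o\big(m^{-\frac{2s}{2s+d}}\big),\tag{1.3}$$

where $C_{s,d}$ is Pinsker's constant [10]. For independent samples $\sigma_\perp=\sigma$, so $l$ drops out and (1.3) has the form found by Efromovich and Pinsker [6]. In general the effective number of observations lies between $m$ and $m+l$, and stronger dependence can increase it.

Our second result (Theorem 3.2) needs only summable mixing coefficients. It concerns a smooth function of the mean of a continuous observable, with influence function $u$. An example is $f_\lambda=(L_K+\lambda I)^{-1}L_Kf_\rho$ for fixed $\lambda$. With $S_n=\sum_{i\le n}u(z_i)$, the local minimax squared error is

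$$\frac{\Gamma^\perp}m+\frac{\Gamma-\Gamma^\perp}{m+l}+o\Big(\frac1m\Big),\qquad \Gamma=\lim_n\frac{\operatorname{Var}S_n}n,\quad\Gamma^\perp=\lim_n\frac{E\operatorname{Var}(S_n|x_1,\dots,x_n)}n.\tag{1.4}$$

Neither result assumes a Markov structure, β-mixing, or conditional independence of the labels.

For independent samples, (1.4) is the known semi-supervised bound; see [3, 18, 19]. Without unlabelled data, efficiency has been studied for Markov chains [8] and recently for time series moment models [20]. Prediction-powered inference [1] has been carried over to time series in [12]. To our knowledge, no semi-supervised efficiency bound was available for general mixing sequences.

Our estimators use the augmented weighting of Robins, Rotnitzky and Zhao [13], with neighbouring inputs playing the role of the helper covariates of [17]. Proving a lower bound at simpler nearby distributions is an idea of Chamberlain [4], and regenerative approximations appear in [20]. The approximations constructed here stay in the original mixing class. They also permit separate control of the input process, its marginal and the regression function.

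Section 2 collects definitions and probabilistic tools. Section 3 describes the schemes, bounds their errors, proves matching lower bounds and states the main theorems. Section 4 concludes.

## 2. Preliminaries

Let $\alpha_P(n)$ be the supremum of $|P(\mathsf A\cap\mathsf B)-P(\mathsf A)P(\mathsf B)|$ over $\mathsf A\in\sigma(z_i,i\le0)$ and $\mathsf B\in\sigma(z_i,i\ge n)$.

**Definition 2.1.** *Fix a positive, nonincreasing, summable sequence $(a_n)_{n\ge1}$. Then $\mathcal P$ is the set of stationary laws on $Z^{\mathbb Z}$ with $\alpha_P(n)\le a_n$ for all $n\ge1$. Mixing is called rapid if $a_n=O(n^{-q})$ for every $q$.*

The geometric mixing of [16] is rapid.

A *local function* is a bounded measurable function $u$ of finitely many of the $z_i$, with values in a separable Hilbert space. We write $u_i$ for its shift by $i$ steps and $\mathbb E_nu=n^{-1}\sum_{i=1}^nu_i$. The continuous local functions that depend only on the inputs form the set $\mathcal G$.

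We give $\mathcal P$ the weak topology, which is generated by the expectations of continuous local functions. Since $\alpha_P(n)$ is a supremum of absolute covariances of such functions with values in $[0,1]$, the set $\mathcal P$ is closed. It is therefore compact and metrizable.

Throughout, $l=l(m)$ and $\tau_m:=m/N\to\tau\in[0,1]$. Consider a class $\mathcal Q\subset\mathcal P$ and a Hilbert-valued target $\theta(Q)$. For $\mathcal U\subset\mathcal Q$ let

$$\mathcal R_m(\mathcal U)=\inf_T\sup_{Q\in\mathcal U}E_Q\|T-\theta(Q)\|^2,$$

where $T$ ranges over all estimators based on the labelled and unlabelled data.

**Definition 2.2.** *The number $U$ is the local minimax constant at $P\in\mathcal Q$, for the normalization $r_m$, if*

$$\inf_{\mathcal U}\liminf_m r_m\mathcal R_m(\mathcal U)=\inf_{\mathcal U}\limsup_m r_m\mathcal R_m(\mathcal U)=U,$$

*where $\mathcal U$ ranges over the neighbourhoods of $P$ in $\mathcal Q$. The local risk of a sequence of estimators $T$ at $P$ is*

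$$\inf_{\mathcal U}\limsup_m r_m\sup_{Q\in\mathcal U}E_Q\|T-\theta(Q)\|^2.$$

For Hilbert-valued variables put $\operatorname{Cov}(\xi,\xi')=E\langle\xi,\xi'\rangle-\langle E\xi,E\xi'\rangle$ and $\operatorname{Var}\xi=\operatorname{Cov}(\xi,\xi)$. We use the bounded case of an inequality of Dehling and Philipp [5].

**Lemma 2.1.** *If $\xi$ and $\xi'$ are measurable with respect to two σ-algebras whose mixing coefficient is $\alpha$, then $|\operatorname{Cov}(\xi,\xi')|\le15\alpha\|\xi\|_\infty\|\xi'\|_\infty$.*

Hence every local function has a long-run variance

$$\Gamma_P(u):=\sum_{i\in\mathbb Z}\operatorname{Cov}(u_0,u_i)=\lim_n n\operatorname{Var}(\mathbb E_nu).\tag{2.1}$$

Both the series and the limit converge uniformly on $\mathcal P$. The map $u\mapsto\Gamma_P(u)^{1/2}$ is a seminorm, and $P\mapsto\Gamma_P(u)$ is continuous when $u$ is.

**Lemma 2.2.** *Fix $\epsilon>0$. The following hold uniformly on $\mathcal P$.*

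*(i) For a real local function $u$, $P(|\mathbb E_mu-Eu|>\epsilon)=o(1/m)$.*

*(ii) Let mixing be rapid and $0<\eta<1$. For every $q$, $P(|\mathbb E_Nu-Eu|>\epsilon)=O(m^{-q})$, uniformly over real functions $u$ of $z_0$ with $|u|\le m^{1-\eta}$ and $Eu^2\le m^{1-\eta}$.*

*Proof.* (i) The fourth moment inequality for bounded mixing sequences [11, Chapter 2] gives

$$E\Big(\sum_{i\le m}(u_i-Eu)\Big)^4\le C\Big(m^2+m\sum_{i\le m}i^2a_i\Big).$$

The right side is $o(m^3)$ by summability. Apply Markov's inequality.

(ii) Split the indices into residue classes modulo $k=\lceil m^{\eta/2}\rceil$. Expand the central moment of order $2j$ of the average over one class. Repeated use of Lemma 2.1 shows that it differs by $O(m^{2j}a_k)$ from the same moment for independent samples. By Rosenthal's inequality the latter is $O(m^{-j\eta/2})$. Take $j$ large, and use Markov's inequality and a union bound over the classes. □

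The next lemma identifies the part of the long-run variance that the inputs cannot explain.

**Lemma 2.3.** *Let $P\in\mathcal P$ and let $u$ be a bounded function of $z_0$. Put $S_n=\sum_{i=1}^nu_i$ and $\tilde S_n=S_n-E[S_n|x_1,\dots,x_n]$. Then the following limit exists, and*

$$\Gamma_P^\perp(u):=\lim_n\frac1nE\|\tilde S_n\|^2=\inf_{g\in\mathcal G}\Gamma_P(u-g).\tag{2.2}$$

*Proof.* For $g\in\mathcal G$, the sum $\sum_{i=1}^n g_i$ differs by $O(1)$ from a function of $x_1,\dots,x_n$. Conditional expectation is the best $L^2$ approximation, so $\limsup n^{-1}E\|\tilde S_n\|^2\le\Gamma_P(u-g)$.

Conversely, fix $0<\delta<1$. Put $k=\lceil\delta n\rceil$, $q=n+k$ and $g=q^{-1}E[S_n|x_1,\dots,x_n]$. Then

$$u-g=\frac kq\,u+\frac1q(nu-S_n)+\frac1q\tilde S_n.$$

The shifts of the middle term have bounded partial sums, so its long-run variance vanishes. For the last term, split the shifts into the $q$ residue classes modulo $q$. Within one class, two windows that are $j$ places apart are separated by at least $jk$ steps. Since $\|\tilde S_n\|\le Cn$, Minkowski's inequality and Lemma 2.1 yield

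$$\Gamma_P(\tilde S_n/q)\le\frac1q\Big(E\|\tilde S_n\|^2+Cn^2\sum_{j\ge1}a_{jk}\Big)\le\frac1nE\|\tilde S_n\|^2+\frac C\delta\sum_{i\ge k/2}a_i.$$

We can approximate $g$ in $L^2(P)$ by uniformly bounded continuous functions of the same inputs. By dominated convergence in (2.1), their long-run variances converge accordingly. Hence

$$\inf_{g\in\mathcal G}\Gamma_P(u-g)^{1/2}\le\delta\,\Gamma_P(u)^{1/2}+\liminf_n\big(n^{-1}E\|\tilde S_n\|^2\big)^{1/2}.$$

Let $\delta\to0$. □

Finally, we recall the van Trees inequality [7] in directional form.

**Lemma 2.4.** *Let $\varpi$ be a probability density on $\mathbb R^D$ whose square root is Lipschitz and compactly supported. Suppose that, near its support, a real target $\vartheta(t)$ and a likelihood ratio $\ell_t$ are continuously differentiable in $t$, with $\ell_t$, $1/\ell_t$ and $\nabla\ell_t$ bounded. For $b\in\mathbb R^D$ put $I_t(b)=E_t(\partial_b\log\ell_t)^2$. Then every estimator $T$ satisfies*

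$$\int E_t(T-\vartheta(t))^2\varpi\,dt\ \ge\ \frac{\big(\int\partial_b\vartheta\,\varpi\,dt\big)^2}{\int I_t(b)\,\varpi\,dt+4\int(\partial_b\sqrt\varpi)^2dt}.$$

## 3. Semi-supervised regression with imputed labels

We treat two problems. Both schemes involve a function $g\in\mathcal G$. When the window of $g_i$ leaves $\{1,\dots,N\}$, the missing inputs are replaced by a fixed point of $X$. This padding affects a bounded number of indices.

**Problem I: smooth functions of a mean.** Let $\psi$ be a continuous Hilbert-valued function on $Z$. Let $\Phi$ be a continuously Fréchet differentiable Hilbert-valued map on an open set containing the closed convex hull of $\psi(Z)$. The class is $\mathcal P$, the target is $\theta(P)=\Phi(E_P\psi)$, and $r_m=m$. With $u=\Phi'(E_P\psi)\psi$, put

$$U_{\rm I}(P)=\tau\,\Gamma_P(u)+(1-\tau)\,\Gamma_P^\perp(u).$$

For instance, $\psi(z)=(yK_x,K_x\otimes K_x)$ with $K_x=K(\cdot,x)$ leads to $\theta=f_\lambda$ and $u=(L_K+\lambda I)^{-1}(y-f_\lambda(x))K_x$. The scheme is

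$$T=\Phi(\mathbb E_m\psi)-\mathbb E_mg+\mathbb E_Ng.\tag{3.1}$$

**Problem II: the regression function.** Let mixing be rapid and $X=\mathbb R^d/\mathbb Z^d$. Norms $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to Lebesgue measure. We use the orthonormal basis $\varphi_j(x)=\cos(2\pi j\cdot x)+\sin(2\pi j\cdot x)$, $j\in\mathbb Z^d$, and write

$$c_j(f)=\int f\varphi_j\,dx,\qquad \|f\|_s^2=\sum_j|j|^{2s}c_j(f)^2.$$

For a finitely supported sequence with $w_{-j}=w_j$,

$$\sum_jw_j\varphi_j(x)\varphi_j(x')=\sum_jw_j\cos(2\pi j\cdot(x-x'))=:\mathcal K_w(x-x').\tag{3.2}$$

Fix $s,R>0$, $B>1$, and a compact set $\mathcal C\subset C(X)$ of strictly positive densities. The class $\mathcal P_s$ consists of those $P\in\mathcal P$ for which:

1. $\rho_X$ has a density $p\in\mathcal C$;
2. for each $n\ge1$, the pair $(x_0,x_n)$ has a density bounded by $Bp(x)p(x')$;
3. $\|f_\rho\|_s\le R$.

Weak convergence within this class forces uniform convergence of the densities $p$. Thus $c_j(f_\rho)=E[y_0\varphi_j(x_0)/p(x_0)]$ is continuous in $P$. All three conditions pass to limits, so $\mathcal P_s$ is compact.

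The target is $f_\rho\in L^2(dx)$, and $r_m=m^{2s/(2s+d)}$. With $\kappa_d$ the volume of the unit ball in $\mathbb R^d$, define

$$\Psi(A,V)=C_{s,d}A^{\frac d{2s+d}}V^{\frac{2s}{2s+d}},\qquad C_{s,d}=\Big(\frac{2s+d}d\Big)^{\frac d{2s+d}}\Big(\frac{s\kappa_d}{s+d}\Big)^{\frac{2s}{2s+d}}.$$

Using (1.2), put

$$A(P)=R^2-\|f_\rho\|_s^2,\qquad V(P)=\tau\sigma^2+(1-\tau)\sigma_\perp^2,\qquad U_{\rm II}(P)=\Psi(A(P),V(P)).$$

Pinsker's weights for a pair $A,V>0$ are

$$w_j=(1-|j/J|^s)_+,\qquad J^{2s+d}=\frac{(s+d)(2s+d)Am}{sd\,\kappa_dV}.$$

Comparing sums with integrals gives

$$\frac Vm\sum_jw_j(1-w_j)\sim AJ^{-2s},\qquad \frac Vm\sum_jw_j\sim\frac{\Psi(A,V)}{r_m}.\tag{3.3}$$

Given a real $g\in\mathcal G$, we replace the labels of (1.1) by

$$y_i'=g_i+\frac Nm(y_i-g_i)1_{\{i\le m\}}.$$

The labels of [16] correspond to $g=0$. Given also a density $p_0\in\mathcal C$, the scheme computes

$$\arg\min_{f\in\operatorname{span}\{\varphi_j:|j|<J\}}\Big\{\frac1N\sum_{i=1}^N\frac{(y_i'-f(x_i))^2}{p_0(x_i)}+\sum_{|j|<J}(w_j^{-1}-1)\,c_j(f)^2\Big\}\tag{3.4}$$

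and clips the result to $[-1,1]$. In case of ties it takes the minimizer of least norm.

### 3.1. Error analysis

We first tune the schemes to a given process. The tuning will be made data-driven in Section 3.3. We use the following identity, valid for every quadratic form $\mathsf q$:

$$\mathsf q(a-(1-\tau)b)+\tau(1-\tau)\mathsf q(b)=\tau\mathsf q(a)+(1-\tau)\mathsf q(a-b).\tag{3.5}$$

**Proposition 3.1.** *For $P\in\mathcal P$, the local risk of (3.1) at $P$ is $\tau\Gamma_P(u)+(1-\tau)\Gamma_P(u-g)$. Its infimum over $g\in\mathcal G$ is $U_{\rm I}(P)$.*

*Proof.* Write $T-\theta(Q)=Y+Y'$ with $Y=\mathbb E_m(u-g)+\mathbb E_Ng-E_Qu$, computed without padding. Given $\delta>0$, continuity of $\Phi'$ gives

$$\|Y'\|\le\delta\|\mathbb E_m\psi-E_Q\psi\|+O(1/m)$$

whenever $Q$ is close to $P$ and $\|\mathbb E_m\psi-E_Q\psi\|$ is below a fixed threshold. The compact set $\psi(Z)$ can be approximated uniformly in finite dimension. So by Lemma 2.2(i) the threshold is exceeded with probability $o(1/m)$. As $Y'$ is bounded, $mE_Q\|Y'\|^2\le C\delta^2+o(1)$ near $P$.

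The variable $mY$ is the centred version of

$$\sum_{i\le m}(u-(1-\tau_m)g)_i+\tau_m\sum_{m<i\le N}g_i.$$

By Lemma 2.1, the covariance of these two sums is $O(1+\sum_i\min(i,m)a_i)=o(m)$. Since $\tau_m^2l=m\tau_m(1-\tau_m)$, relations (2.1) and (3.5) give

$$mE_Q\|Y\|^2\to\tau\Gamma_Q(u)+(1-\tau)\Gamma_Q(u-g)$$

uniformly in $Q$. The limit is continuous in $Q$, which proves the first claim. The second follows from Lemma 2.3. □

**Proposition 3.2.** *Let $P\in\mathcal P_s$ have design density $p_0$, and let $A>A(P)$ and $V>V(P)$. There are $g\in\mathcal G$ and an integer $k$ such that (3.4), with Pinsker's weights for $(A,V)$ reset to $w_j=1$ for $|j|\le k$, has local risk at most $\Psi(A,V)$ at $P$.*

*Proof.* Choose $k$ with $R^2-\sum_{|j|\le k}|j|^{2s}c_j(f_\rho)^2<A$. By martingale convergence and the density of continuous functions, there are $g\in\mathcal G$ and $f^*\in C(X)$ with

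$$E_P\frac{\tau(y_0-f^*(x_0))^2+(1-\tau)(y_0-g_0)^2}{p_0(x_0)^2}<V.$$

This inequality persists for $Q$ near $P$. Its left side can only decrease when $f^*$ is replaced by the regression function $f$ of $Q$. Fix $0<\epsilon<1/4$. Then on a neighbourhood of $P$, with $p$ the design density of $Q$,

$$\Big\|\frac p{p_0}-1\Big\|_\infty\le\epsilon,\qquad\sum_{|j|>k}|j|^{2s}c_j(f)^2\le A,\qquad E_Q\frac{\tau(y_0-f(x_0))^2+(1-\tau)(y_0-g_0)^2}{p_0(x_0)^2}\le V.\tag{3.6}$$

All estimates below are uniform on this neighbourhood.

Let $\varphi=(\varphi_j)_{|j|<J}$. This vector has $D\asymp J^d$ entries and $|\varphi(x)|^2=D$. Note that $D/m\asymp J^{-2s}\asymp1/r_m$. Put $c=(c_j(f))_{|j|<J}$, $f_J=c\cdot\varphi$, $W=\operatorname{diag}(w_j)$, and

$$G=\mathbb E_N\frac{\varphi\varphi^T}{p_0},\qquad\xi=\frac1N\sum_{i=1}^N(y_i'-f(x_i))\frac{\varphi(x_i)}{p_0(x_i)},\qquad\zeta=\mathbb E_N\frac{(f-f_J)\varphi}{p_0}.$$

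The normal equations for the coefficient vector $\hat c$ of (3.4) can be written as

$$(I+W(G-I))(\hat c-c)=W\xi-(I-W)c+W\zeta.\tag{3.7}$$

*The matrix $G$.* By (3.6), $\|EG-I\|\le\epsilon$. Let $\mathcal K$ be the kernel (3.2) with weights $1_{\{|j|<2J\}}$. It reproduces the square of every function in the span of $\varphi$. Therefore

$$\|G-EG\|\le\sup_x\big|(\mathbb E_N-E)\big[\mathcal K(x-\cdot)/p_0\big]\big|.$$

For fixed $x$, the function in brackets has supremum and second moment of order at most $D\asymp m^{d/(2s+d)}$. Its Lipschitz constant in $x$ is polynomial in $m$. Applying Lemma 2.2(ii) on a grid of polynomial size, we get $\|G-I\|\le2\epsilon$ outside an event of probability $O(m^{-2})$. Because of clipping, that event contributes $O(m^{-2})$ to the risk.

*The vector $\zeta$.* Its mean consists of Fourier coefficients of $(f-f_J)(p/p_0-1)$, so $|E\zeta|\le\epsilon RJ^{-s}$. Its summands have second moment $O(DJ^{-2s})$ and squared norm $O(D^2)$. Use the Cauchy–Schwarz inequality at lags up to $J^s$ and Lemma 2.1 at larger lags. This gives

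$$\operatorname{Var}\zeta\le\frac CN\Big(DJ^{-s}+D^2\sum_{i>J^s}a_i\Big)=o(D/m).$$

*The vector $\xi$.* Padding changes $\xi$ by $O(\sqrt D/m)$, which is negligible. Without padding $E\xi=0$, and

$$\xi=\frac1m\sum_{i\le m}\big[(y-f)-(1-\tau_m)(g-f)\big]_i\frac{\varphi(x_i)}{p_0(x_i)}+\frac1N\sum_{m<i\le N}(g-f)_i\frac{\varphi(x_i)}{p_0(x_i)}.$$

Apart from the factors $1/m$ and $1/N$, each summand of $W\xi$ is $W\varphi(x_i)$ times a bounded scalar. Its mean has bounded norm, by Bessel's inequality. By the bound on pair densities, two summands at distinct times have covariance at most

$$C+C\|\mathcal K_{w^2}\|_1\le C\sqrt D$$

in absolute value. At lag $i>i_0$, with $i_0$ determined by the window of $g$, Lemma 2.1 also bounds it by $CDa_{i-i_0}$. Hence the sum of these bounds over all nonzero lags is $o(D)$. The squares of the factors $1/m$ and $1/N$ sum to at most $2/m$, so the off-diagonal terms contribute $o(D/m)$ to $E|W\xi|^2$. For the diagonal terms we use (3.2), (3.5) and (3.6), and obtain

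$$E|W\xi|^2\le\frac Vm\sum_jw_j^2+o(D/m).$$

Finally, (3.6) gives $\sum_{j\in\mathbb Z^d}(1-w_j)^2c_j(f)^2\le AJ^{-2s}$. Thus, by (3.3),

$$E|W\xi-(I-W)c|^2+\|f-f_J\|_2^2\le\frac{\Psi(A,V)+o(1)}{r_m}.$$

By (3.7), the local risk is at most $(1-2\epsilon)^{-2}(\Psi(A,V)^{1/2}+C\epsilon)^2$, with $C$ independent of $\epsilon$. Let $\epsilon\to0$. □

### 3.2. Lower bounds

A general mixing process has no tractable likelihood. We therefore cut it into independent pieces and perturb the pieces.

Fix $P\in\mathcal P$ and an integer $L\ge2$ with $L^2a_1>1$. For $n\ge2$ let $P_n$ be the law of $(z_1,\dots,z_n)$. Let $P_1$ be a law on $Z$ with input marginal $\rho_X$, to be chosen later. Cut each bond $(i,i+1)$ of $\mathbb Z$ independently with probability $1/L$. A block of length $n$ then starts at a given site with probability

$$\nu_n=L^{-2}(1-1/L)^{n-1}.$$

The numbers $n\nu_n$ sum to one. For every fixed $n_0$,

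$$\sum_{n_0\le n\le L^2}n\nu_n\to1\qquad(L\to\infty).\tag{3.8}$$

On the disjoint union of the spaces $Z^n$, $n\le L^2$, let $\nu=\sum_{n\le L^2}\nu_nP_n$. A *tilt* is a bounded function $h$ on this union with $\int h\,dP_n=0$ for each $n$. When $\|h\|_\infty<1$, fill the blocks independently. Use the law $(1+h)P_n$ for blocks of length $n\le L^2$, and $P_n$ for longer blocks. The resulting law $P^h$ is stationary, and for bounded $\phi$,

$$E_{P^h}\phi(z_0)=(1-L^{-2})\int\phi\,d\rho+L^{-2}\int\phi\,dP_1+\int h\sum_i\phi(z_i)\,d\nu.\tag{3.9}$$

Here and below, a sum under $\nu$ runs over the sites of the block.

Let $\Pi$ be conditional expectation given the length and the inputs of a block. Define on $L^2(\nu)$

$$\Lambda_m=\tau_mI+(1-\tau_m)(I-\Pi).$$

This operator maps tilts to tilts. It shrinks by the factor $\tau_m$ the component that can be seen in unlabelled data.

**Lemma 3.1.** *(i) Given a neighbourhood of $P$ in $\mathcal P$, the law $P^h$ belongs to it if $L$ is large enough and then $\|h\|_\infty$ is small enough.*

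*(ii) Let $H_t$ be a tilt depending linearly on $t\in\mathbb R^D$, and let $h_t=\Lambda_mH_t$. On the set where $\|h_t\|_\infty\le\epsilon<1$, the data from $P^{h_t}$ can be enlarged so that Lemma 2.4 applies with*

$$I_t(b)\le\frac{m+L^2}{1-\epsilon}\,\langle H_b,\Lambda_mH_b\rangle_\nu.\tag{3.10}$$

*Proof.* (i) Let $\epsilon=\|h\|_\infty$. Any $k$ consecutive sites lie in the interior of a single block with probability at least $1-(k+1)/L$. So their laws under $P^h$ and $P$ differ in total variation by at most $(k+1)/L+\epsilon$. It remains to show that $P^h\in\mathcal P$.

Take $\mathsf A\in\sigma(z_i,i\le0)$ and $\mathsf B\in\sigma(z_i,i\ge n)$, and condition on the cuts. The two events are conditionally independent unless $0$ and $n$ share a block, which has probability at most $1-1/L$. If they do, integrate out the other blocks. This leaves two $[0,1]$-valued functions of parts of one block that are $n$ steps apart. Their covariance is at most $a_n+3\epsilon1_{\{n\le L^2\}}$ in absolute value.

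We must also bound the covariance of $P^h(\mathsf A|\text{cuts})$ and $P^h(\mathsf B|\text{cuts})$. Long blocks are not tilted and $P$ is stationary. So the first function depends only on the bonds $(i,i+1)$ with $i<L^2$, and the second only on those with $i\ge n-L^2$. They are independent when $n\ge2L^2$.

For smaller $n$, remove the tilt from the block of $0$ in the first function and from the block of $n$ in the second. Each function changes by at most $\epsilon$. The new functions depend only on the bonds with $i\le0$ and $i\ge n-1$, respectively, so they are independent for $n\ge2$.

For $n=1$ they are independent given the bond $(0,1)$. This bond matters only by creating a block of length one, which requires a second cut. It therefore changes each conditional mean by at most $1/L$, and the covariance is at most $L^{-3}$ in absolute value. Altogether

$$\alpha_{P^h}(n)\le(1-1/L)a_n+L^{-3}1_{\{n=1\}}+7\epsilon1_{\{n<2L^2\}}.$$

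This is at most $a_n$ for all $n$ once $\epsilon$ is small.

(ii) Reveal the cuts, all blocks that meet $[1,m]$, and the inputs of all blocks that start in $(m,N]$. The likelihood ratio with respect to $P^0$ is a product of at most $N$ factors of the form $1+h_t$ or $1+\Pi h_t$. Given the cuts, their scores are independent and centred. The expected numbers of blocks of length $n$ of the two kinds are $(m+n-1)\nu_n$ and $l\nu_n$. Hence

$$(1-\epsilon)I_t(b)\le(m+L^2)\|h_b\|_\nu^2+l\|\Pi h_b\|_\nu^2.$$

Since $h_b=(I-\Pi)H_b+\tau_m\Pi H_b$ and $N\tau_m^2=m\tau_m$, we have

$$m\|h_b\|_\nu^2+l\|\Pi h_b\|_\nu^2=m\langle H_b,\Lambda_mH_b\rangle_\nu.$$

This gives (3.10). □

**Proposition 3.3.** *In Problem I, $\liminf_m m\mathcal R_m(\mathcal U)\ge U_{\rm I}(P)$ for every neighbourhood $\mathcal U$ of $P$.*

*Proof.* Take $P_1=\rho$ and $L$ large. Let $(e_j)$ be an orthonormal basis of the target space. Define

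$$H^j=\sum_i\langle u(z_i)-E_Pu,e_j\rangle,\qquad\gamma_j=\lim_m\langle H^j,\Lambda_mH^j\rangle_\nu.$$

Use $H_t=m^{-1/2}\sum_{j\le D}t_jH^j$. By dilating a smooth bump, choose a fixed prior with $4\int(\partial_j\sqrt\varpi)^2\le\delta$ for all $j\le D$. On its support $\|h_t\|_\infty\to0$, so $P^{h_t}\in\mathcal U$ for large $m$. By (3.9) and the continuity of $\Phi'$,

$$\partial_j\langle\theta(P^{h_t}),e_j\rangle=m^{-1/2}(\gamma_j+o(1)).$$

By (3.10), the information in the $j$th direction is at most $\gamma_j+o(1)$. Applying Lemma 2.4 to each coordinate gives

$$\liminf_m m\mathcal R_m(\mathcal U)\ge\sum_{j\le D}\frac{\gamma_j^2}{\gamma_j+\delta}.$$

Let $\delta\to0$ and let $D$ exhaust the basis. The right side tends to

$$\sum_{n\le L^2}\nu_n\big(\tau\operatorname{Var}S_n+(1-\tau)E\|\tilde S_n\|^2\big).$$

By (2.1), (2.2) and (3.8), this tends to $U_{\rm I}(P)$ as $L\to\infty$. □

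In Problem II the marginal must stay in $\mathcal C$ and the regression function must stay smooth, although the dynamics may be rough. We use the blocks of length one to enforce both constraints exactly.

Let $P\in\mathcal P_s$. Under $P_1$, let the label be a fair sign independent of the input. Put $\varepsilon_i=y_i-f_\rho(x_i)$ on blocks of length at least two, and $\varepsilon_1=y_1$ on blocks of length one. Define

$$v_m(x)=\sum_{n\le L^2}\nu_n\sum_{i=1}^nE_{P_n}\big[\tau_m\varepsilon_i^2+(1-\tau_m)(y_i-\Pi y_i)^2\,\big|\,x_i=x\big].$$

Then $L^{-2}\le v_m\le4$, and $v_m$ converges uniformly to the function $v$ obtained by replacing $\tau_m$ with $\tau$. Conditioning on fewer inputs can only increase a mean squared residual. Therefore

$$\int\frac vp\,dx\ \ge\ V(P)\sum_{2\le n\le L^2}n\nu_n.\tag{3.11}$$

**Lemma 3.2.** *There is a linear map $\Delta\mapsto H$ from bounded functions on $X$ to tilts such that $\|H\|_\infty\le C\|\Delta\|_\infty$ and*

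$$\langle H,\Lambda_mH\rangle_\nu\le\int\frac{\Delta^2p}{v_m}\,dx+C\|\Delta\|_1^2.\tag{3.12}$$

*If $\|\Delta\|_\infty$ is small enough, then $P^{\Lambda_mH}$ has design density $p$, satisfies the bound on pair densities, and has regression function $(1-L^{-2})f_\rho+\Delta$. The constant $C$ and the smallness threshold do not depend on $m$.*

*Proof.* For a tilt $h$, define functions $M_0h$ and $M_1h$ on $X$ by requiring

$$\int\phi\,M_0h\,d\rho_X=\int h\sum_i\phi(x_i)\,d\nu,\qquad\int\phi\,M_1h\,d\rho_X=\int h\sum_iy_i\phi(x_i)\,d\nu$$

for all bounded $\phi$. By (3.9), we need $M_0\Lambda_mH=0$ and $M_1\Lambda_mH=\Delta$.

Start with $H^*=\sum_i\varepsilon_i(\Delta/v_m)(x_i)$, so that $\Lambda_mH^*=\sum_i(\Delta/v_m)(x_i)\Lambda_m\varepsilon_i$. Under each $P_n$ we have $E[\varepsilon_i|x_i]=E[\Lambda_m\varepsilon_i|x_i]=0$, and

$$E[y_i\Lambda_m\varepsilon_i|x_i]=E[\varepsilon_i\Lambda_m\varepsilon_i|x_i]=E\big[\tau_m\varepsilon_i^2+(1-\tau_m)(y_i-\Pi y_i)^2\,\big|\,x_i\big].$$

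Separating equal from distinct indices in the double sums, we obtain

$$M_0\Lambda_mH^*=\tau_mq_0,\qquad M_1\Lambda_mH^*=\Delta+q_1,$$

where $q_0=M_0H^*$ and $q_1$ contain only terms with distinct indices. By the bound on pair densities, each such term is the integral of $\Delta$ against a bounded kernel. Hence

$$\|q_0\|_\infty+\|q_1\|_\infty\le C\|\Delta\|_1.$$

Moreover $\int q_0\,d\rho_X=0$, because $H^*$ is a tilt.

Define $H=H^*$ on blocks of length at least two, and

$$H=H^*-L^2\big(q_0(x_1)+y_1q_1(x_1)\big)$$

on blocks of length one. This is a tilt. The operator $\Lambda_m$ turns the correction into $-L^2(\tau_mq_0+y_1q_1)$. Since $\nu_1=L^{-2}$, both required identities hold.

In $\langle H^*,\Lambda_mH^*\rangle_\nu$, equal indices contribute $\int\Delta^2p/v_m$, and distinct indices contribute at most $C\|\Delta\|_1^2$. Also $\|H^*\|_{L^1(\nu)}$ and $\|H-H^*\|_\infty$ are at most $C\|\Delta\|_1$. This proves (3.12).

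Finally, two distinct sites lie in different blocks with probability at least $1/L$. With $\epsilon=\|\Lambda_mH\|_\infty$, the joint density of their inputs is therefore at most

$$(1+\epsilon)^2\big((1-1/L)B+1/L\big)p(x)p(x').$$

Since $B>1$, this is at most $Bp(x)p(x')$ for small $\epsilon$. □

**Proposition 3.4.** *In Problem II, $\liminf_m r_m\mathcal R_m(\mathcal U)\ge U_{\rm II}(P)$ for every neighbourhood $\mathcal U$ of $P$ in $\mathcal P_s$.*

*Proof.* We may assume $A(P)>0$. Fix a large $L$, numbers $0<A<A'<A(P)$ and $0<\eta<1$, and a nonzero real trigonometric polynomial $\omega$. Put $V=\|\omega\|_2^2$. Take Pinsker's weights for $(A,V)$, but set $w_j=0$ for $|j|<\eta J$. Sums over $j$ now run over $\eta J\le|j|<J$. Define

$$\Delta_t=\omega\sum_j\gamma_jt_j\varphi_j,\qquad\gamma_j^2=\frac{w_j}{m(1-w_j)}\le\frac Cm.$$

*The prior.* First let $t$ be standard Gaussian. If $\hat\omega_k$ are the complex Fourier coefficients of $\omega$, then (3.3) gives

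$$E\|\Delta_t\|_s^2=\sum_{j,k}\gamma_j^2|\hat\omega_k|^2|j+k|^{2s}\sim\frac{VJ^{2s}}m\sum_jw_j(1-w_j)\le A+o(1).$$

The Gaussian maximal inequality on a grid gives $E\|\Delta_t\|_\infty\le C(J^dm^{-1}\log m)^{1/2}$. As functions of $t$, the quantities $\|\Delta_t\|_s$ and $\|\Delta_t\|_\infty$ have Lipschitz constants $O(J^{-d/2})$ and $O(J^{-s})$. Thus

$$F(t)=\max\{\|\Delta_t\|_s,\ \|\Delta_t\|_\infty\log m\}$$

has Lipschitz constant $o(1)$. By the Gaussian Poincaré inequality, $F(t)\le\sqrt A+o(1)$ with probability tending to one.

Let $\chi$ be a fixed Lipschitz function with values in $[0,1]$, equal to one near $[0,\sqrt A]$ and to zero on $[\sqrt{A'},\infty)$. Let $\varpi$ be proportional to $\chi(F(t))^2$ times the Gaussian density. It has compact support. Its normalizing constant tends to one, and the gradient of $\chi\circ F$ tends to zero uniformly. Therefore, uniformly in $b$,

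$$4\int(\partial_b\sqrt\varpi)^2dt\le(1+o(1))|b|^2.\tag{3.13}$$

On the support of $\varpi$ we have $\|\Delta_t\|_\infty\to0$. The lowest frequency of $\Delta_t$ tends to infinity, so also

$$\|(1-L^{-2})f_\rho+\Delta_t\|_s^2\le\|f_\rho\|_s^2+A'+o(1)<R^2.$$

By Lemmas 3.1 and 3.2, the processes associated with these $\Delta_t$ belong to $\mathcal U$ for large $m$.

*The risk at one point.* Fix $x\in X$ and take the direction $b_j=w_j\varphi_j(x)/\gamma_j$. By (3.2),

$$\partial_b\Delta_t=\omega\,\mathcal K_w(x-\cdot),\qquad\partial_b\Delta_t(x)=\omega(x)\sum_jw_j,\qquad|b|^2=m\sum_jw_j(1-w_j).$$

The probability density $\mathcal K_w^2/\sum_jw_j^2$ has Fourier coefficients $\sum_jw_jw_{j+k}/\sum_jw_j^2$. These tend to one for each $k$, so it is an approximate identity. Splitting $X$ into a small ball around zero and its complement, the Cauchy–Schwarz inequality then gives $\|\mathcal K_w\|_1^2=o(\sum_jw_j^2)$. Hence (3.10) and (3.12) yield

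$$I_t(b)\le m\Big(\frac{\omega(x)^2p(x)}{v(x)}+\delta_m(x)\Big)\sum_jw_j^2,$$

where $\delta_m\ge0$ does not depend on $t$ and tends to zero in $L^1(dx)$.

Apply Lemma 2.4 to the value of the regression function at $x$, and use (3.13). The Bayes risk at $x$ is at least

$$(1-o(1))\,\frac{\sum_jw_j}m\cdot\frac{\omega(x)^2}{\max\{1,\ \omega(x)^2p(x)/v(x)+\delta_m(x)\}}.$$

Integrating in $x$ and using (3.3), we get

$$\liminf_m r_m\mathcal R_m(\mathcal U)\ge(1-C\eta^d)\,\frac{\Psi(A,V)}V\int\min\{\omega^2,v/p\}\,dx,$$

where $C$ depends only on $s$ and $d$. Let $\eta\to0$, $A\to A(P)$, and $\omega\to\sqrt{v/p}$ in $L^2$. The right side tends to $\Psi(A(P),\int v/p)$. Now let $L\to\infty$ and use (3.8) and (3.11). □

### 3.3. Learning rate

We can now state the main results. Recall that $m/(m+l)\to\tau\in[0,1]$.

**Theorem 3.1.** *Consider Problem II, with rapid mixing and the class $\mathcal P_s$. At every $P\in\mathcal P_s$, the local minimax constant for estimating $f_\rho$ in $L^2(dx)$, with normalization $m^{2s/(2s+d)}$, is*

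$$C_{s,d}\,\big(R^2-\|f_\rho\|_s^2\big)^{\frac d{2s+d}}\big(\tau\sigma^2+(1-\tau)\sigma_\perp^2\big)^{\frac{2s}{2s+d}}.$$

*One sequence of estimators, formed by data-dependent averaging of schemes (3.4), has this local risk at every $P\in\mathcal P_s$.*

**Theorem 3.2.** *Consider Problem I, with summable mixing. At every $P\in\mathcal P$, the local minimax constant for estimating $\Phi(E_P\psi)$, with normalization $m$, is*

$$\tau\,\Gamma_P(u)+(1-\tau)\,\Gamma_P^\perp(u),\qquad u=\Phi'(E_P\psi)\psi.$$

*One sequence of estimators, formed by data-dependent averaging of schemes (3.1), has this local risk at every $P\in\mathcal P$.*

*Proof of Theorems 3.1 and 3.2.* The values of the constants follow from Propositions 3.1–3.4. Write $\mathcal Q$ for the class and $U$ for the constant in either problem. By Definition 2.2, $U$ is upper semicontinuous.

To construct the estimator, fix a metric on $\mathcal Q$ and an integer $n$. For each $P$, Section 3.1 supplies a bounded scheme $T^P$ and a neighbourhood $\mathcal U_P$ of diameter at most $1/n$ such that

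$$\limsup_m r_m\sup_{Q\in\mathcal U_P}E_Q\|T^P-\theta(Q)\|^2\le U(P)+1/n.$$

We may assume that

$$\mathcal U_P=\{Q:|E_Q\phi_P-E_P\phi_P|<2\}$$

for a finite vector $\phi_P$ of continuous local functions. By compactness, finitely many of the corresponding sets with radius $1$ in place of $2$ cover $\mathcal Q$. Denote their centres by $P^{(k)}$ and their functions by $\phi_k$.

Average the schemes $T^{P^{(k)}}$ with weights $\hat\lambda_k$ proportional to

$$\big(1-|\hat\phi_k-E_{P^{(k)}}\phi_k|\big)_+,$$

where $\hat\phi_k$ is the average of the shifts of $\phi_k$ over the labelled sample. If all these numbers vanish, use the first scheme. Let $\lambda_k(Q)$ be the weights obtained from $E_Q\phi_k$ in the same way. Their normalizing sum is bounded below on $\mathcal Q$.

Fix $\epsilon>0$. By Lemma 2.2(i), outside an event of probability $o(1/m)$, uniformly in $Q$, we have $\hat\lambda_k\le\lambda_k(Q)+\epsilon$, and $\hat\lambda_k=0$ unless $Q\in\mathcal U_{P^{(k)}}$. The loss is convex, the schemes are bounded, and $r_m\le m$. Taking $\epsilon$ small, we find $m_n$ such that for all $m\ge m_n$ and all $Q\in\mathcal Q$, the normalized risk of the average is at most

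$$\sup\{U(P):\operatorname{dist}(P,Q)\le1/n\}+2/n.$$

Let $n=n(m)\to\infty$ so slowly that $m\ge m_{n(m)}$. By upper semicontinuity, the resulting estimator has local risk at most $U(P)$ at every $P$. The lower bounds give equality. □

**Remark 3.1.** We have

$$\sigma^2-\sigma_\perp^2=E\frac{\big(E[y_0|x_i,\,i\in\mathbb Z]-f_\rho(x_0)\big)^2}{p(x_0)^2}.$$

So when $\tau<1$ and $\|f_\rho\|_s<R$, unlabelled data lower the constant in Theorem 3.1 if and only if the other inputs improve the prediction of $y_0$. The set $\mathcal C$ may be a single density. Thus knowing $\rho_X$ exactly gives none of this gain.

For uniform design and a kernel with eigenvalues $|j|^{-d/\beta}$, $j\neq0$, where $0<\beta<1$, the loss is that of [16]. The source condition of order $r$ then corresponds to $s=rd/\beta$. The gain occurs for every $r>0$, including the range $1/2\le r\le1$ where [16] takes $l=0$. If $\sigma_\perp=0$ and $l/m\to\infty$, the local minimax constant is zero.

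**Remark 3.2.** Let $(y_i)$ be a stationary Markov chain on $\{-1,1\}$ that changes sign with probability $q<1/2$. Given the labels, let the $x_i$ be independent with densities $1+\frac12y_i\cos2\pi x$ on the circle. Then $p=1$ and $f_\rho(x)=\frac12\cos2\pi x$. The process lies in $\mathcal P_s$ when $1\in\mathcal C$, $a_n\ge(1-2q)^n$, $B\ge5/4$ and $R^2>1/8$.

Here $\sigma^2=7/8$ for every $q$. Predicting $y_0$ by $\frac4k\sum_{i=1}^k\cos2\pi x_i$ has mean squared error $O(1/k+kq)$, so $\sigma_\perp^2=O(\sqrt q)$. The supervised constant does not depend on $q$. The semi-supervised constant tends, as $q\to0$, to the value that $m+l$ independent labelled samples would give. The ratio of the two can thus be made arbitrarily large.

**Remark 3.3.** In Theorem 3.2 it is not enough to impute each label from its own input. Let the $x_i$ be independent fair signs, let $y_i=x_ix_{i+1}$, and estimate $Ey_0$. Every function $g$ of $x_0$ alone has $\Gamma_P(y-g)\ge1=\Gamma_P(y)$, so by Proposition 3.1 it yields no gain. Yet $\Gamma_P^\perp(y)=0$, and the optimal constant is $\tau$.

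**Remark 3.4.** The alternatives of Section 3.2 approach $P$ in total variation on every finite window. Both theorems therefore also hold for that finer topology.

The use of neighbourhoods matters. Let the $y_i$ be independent fair signs and $x_i=y_{i-1}y_i$. Then $\Gamma_P^\perp(y)=\Gamma_P(y)=1$, although at this particular process the inputs and one label determine all labels. Theorem 3.2 shows that the resulting advantage cannot persist on any neighbourhood. In this example $S_n$ takes at most two values given the inputs, so a proof based on a conditional central limit theorem at $P$ would fail.

## 4. Concluding remarks

In both problems, the variance splits into a part explained by the whole input sequence and a remainder. The first part is averaged over all $m+l$ observations and the second over the $m$ labelled ones. No estimator does better in the local minimax sense. Reaching the bound calls for imputing labels from windows of inputs, and so for using the order of the unlabelled data.

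The results are asymptotic. They give no rate of approach to the limit, and the averaging step is an existence argument rather than a practical tuning rule. The exact constant for $f_\rho$ is proved only for periodic Sobolev classes with known $s$ and $R$, under the stated density conditions. For a general Mercer kernel we treat the target $f_\lambda$ with fixed $\lambda$. We have not considered the case where the learner chooses which samples to label.
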